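# Optimal Control of CTMDPs with One Resettable Clock and Tarski's Exponential Function Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time Markov decision processes (CTMDPs) and Markov games with rational data and one resettable clock, under schedulers that may revise their decisions at any time. The problem is whether the optimal probability of eventually reaching a goal exceeds a given rational. For models that are acyclic between resets, we show that this problem is Turing equivalent to the first-order theory of the real exponential field. It is therefore decidable if, and only if, Tarski's exponential function problem has a positive answer. Without acyclicity, it is Turing equivalent to the solvability, in a bounded box, of systems built from polynomials, exp, sin and cos, and it is decidable under Schanuel's conjecture. Both lower bounds hold for CTMDPs that are absorbed almost surely and have optimal schedulers with at most one switching point per location.

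## 1 Introduction

A scheduler that steers a CTMDP towards a goal before a deadline has to watch the clock. Miller [11] for CTMDPs, and Rabe and Schewe [12] for CTMDPs and continuous-time Markov games (CTMGs), showed that optimal control is nevertheless *finite*: it changes only finitely often between positional strategies. Such control can be approximated efficiently [8]. As it is a finite object, one may also hope to analyse it exactly.

For Markov chains, exact comparison with a rational threshold is decidable [2]. For CTMDPs, Majumdar, Salamati and Soudjani [10] proved decidability under Schanuel's conjecture, by translating the problem into the theory of the reals with restricted exponential and trigonometric functions. They also reduced the bounded continuous Skolem problem to the existence of a stationary optimal scheduler. Their upper bound uses a theory in many variables, while their lower bound concerns one function of one variable. This raises the question whether optimal control ever needs the full strength of such a theory.

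We show that it does as soon as the deadline can be *restarted*. Restarts model timeouts, retries and periodic inspections. They also arise when a system is checked against a one-clock timed automaton, as in the logic CSL$^{\mathrm{TA}}$ [7]. Controlled models with clocks and random delays have been studied as Markovian timed automata [6], timed automata with random delays [4], and stochastic timed games [5]. The decidability results that we know for one clock concern qualitative questions [3, 5] or restricted subclasses [1].

**Contributions.** We determine the threshold problem for one-clock CTMDPs and CTMGs up to Turing equivalence.

First, we show that optimal control solves arbitrary nonsingular systems of elementary equations. Every coordinate of a solution is, up to a rational affine map, the value of a one-clock CTMDP that we can construct. The unknowns appear, shifted and rescaled, as its optimal switching points.

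Second, we give existential certificates for finite optimal control in games. They provide the converse reduction.

Third, we combine these results with a theorem of Macintyre and Wilkie [9]. For models that are acyclic between resets, the threshold problem is equivalent to the full first-order theory of $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. For general models, it is equivalent to bounded systems in exp, sin and cos. We neither settle these problems unconditionally nor obtain the lower bounds for a single deadline without restart.

The main difficulty is that the values of a CTMDP depend on its payoffs in a monotone, convex and non-expansive way, and general equations have none of these properties. Near a nonsingular solution, however, Newton's map has an arbitrarily small derivative. We use this slack to store each unknown together with its square and their negatives. Every function can then be made convex by adding a square, whose stored value is subtracted again.

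**Structure of the Paper.** We begin with CTMDPs. Section 3 provides the building blocks, and Section 4 uses them to solve equations. Section 5 gives the upper bound for games, and Section 6 derives the equivalences. Section 7 discusses changes to the setting. Standard arguments are proved in the appendix.

## 2 Preliminaries

A *one-clock CTMG* consists of

- a set $L$ of $n$ locations, partitioned into the locations $L_r$ of a reachability player and $L_s$ of a safety player, and containing a goal $\top$ and a sink $\bot$,
- a finite non-empty set $\mathit{Act}(l)$ of actions for each location $l$,
- rates $\mathbf R(l,a,l')\in\mathbb Q_{\ge0}$ of transitions that keep the clock running, and rates $\mathbf R^\circ(l,a,l')\in\mathbb Q_{\ge0}$ of transitions that reset it, and
- a rational stochastic *timeout matrix* $\mathbf P$ on $L$.

The clock shows the remaining time. It starts at $1$ and runs down, and a reset returns it to $1$. When it reaches $0$, the location changes according to $\mathbf P$ and the clock is reset. The locations $\top$ and $\bot$ are absorbing. Locations without outgoing rates are permitted.

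The game is a *CTMDP* if $L=L_r$, and it is *periodic* if $\mathbf R^\circ=0$. It is *acyclic* if the edges $l\to l'$ with $l\ne l'$ and $\mathbf R(l,a,l')>0$ for some $a$ form no cycle. Cycles through resets and timeouts are thus allowed. The game is *stopping* if $\{\top,\bot\}$ is reached almost surely under all strategies.

**Schedulers and Strategies.** Strategies are measurable, may randomise and depend on the timed history, and may change the action at any time. These are the late schedulers of [12]. The value $V(l)$ is the optimal probability of eventually reaching $\top$ from $l$ with the clock at $1$. The *threshold problem* asks whether $V(l_0)>r$, for a given game, location $l_0$ and rational $r$.

**Rounds.** A *round* lasts from one reset to the next. Suppose that the payoff of a round is $y_l\in[0,1]$ if the next round starts in $l$. The Bellman equations of the round are $f(\cdot,0)=\mathbf Py$ and

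$$
\dot f(l,t)=\operatorname*{opt}_{a\in \mathit{Act}(l)}\sum_{l'}\Big(\mathbf R(l,a,l')\big(f(l',t)-f(l,t)\big)+\mathbf R^\circ(l,a,l')\big(y_{l'}-f(l,t)\big)\Big),\tag{1}
$$

where opt is max on $L_r$ and min on $L_s$. We put $\Phi(y)=f(\cdot,1)$.

In terms of $z=(f,y)\in\mathbb R^{2n}$, the equations read $\dot z_l=\operatorname{opt}_a A_{l,a}z$ and $\dot y=0$, for rational rows $A_{l,a}$. A positional choice $D$ of actions determines a generator matrix $A_D$. Its *advantage rows* are $\pm(A_{l,D(l)}-A_{l,a})$, with sign $+$ on $L_r$ and $-$ on $L_s$.

For a direction $\sigma=\pm1$, we call $D$ *locally optimal at $(z,\sigma)$* if, for every advantage row $c$, the sequence $c(\sigma A_D)^qz$, $q=0,1,\dots$, vanishes or has a positive first non-zero term.

**Lemma 1 (cf. [11, 12]).** *There is a locally optimal choice at every $(z,\sigma)$. For every $y\in[0,1]^L$, $\Phi(y)$ is the value of the round, and both players have optimal deterministic timed positional strategies with finitely many switching points.*

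**Lemma 2.** *The vectors $\Phi^k(\mathbf 1_\top)$ increase to $V$, which is the least fixed point of $\Phi$ in $[0,1]^L$ with $y_\top=1$. In a stopping game, $V$ is the only such fixed point with $y_\bot=0$, and it is optimal to play every round optimally for the payoff $V$.*

The proofs are in Appendix A. They do not use rationality of the data.

**Terms and Regular Points.** *Terms* are built from variables and rationals by $+$, $\cdot$, $\exp$, $\sin$ and $\cos$. A *bounded system* is a finite set of equations and non-strict inequalities between terms, together with a closed rational box for the variables. *Bounded solvability* asks whether such a system has a solution.

A *regular point* is a solution $\xi\in\mathbb R^m$ of $m$ term equations whose Jacobian is nonsingular at $\xi$. It is presented by these equations and a small rational box on which Newton's method is certified to converge. Such presentations can be enumerated, every regular point has one, and they allow us to compute $\xi$ to any precision (cf. [9, 13]).

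We write $\mathcal K$ for the $\mathbb Q$-span of the numbers $e^q\cos q'$ and $e^q\sin q'$ with $q,q'\in\mathbb Q$. This is a ring. In the *exponential case*, terms contain neither sin nor cos, and $\mathcal K$ is spanned by the numbers $e^q$ alone.

## 3 Computing with CTMDPs

All CTMDPs in this section and the next are periodic. Locations have one action unless stated otherwise.

A *switch* is a location without rates, which is left by its timeout only. The switch $\star$ leads to $\top$ and $\bot$ with probability $\frac12$ each, so it has value $\frac12$ at all clock values. For a rational scale $\eta>0$, a location *carries* the number $u$ if its value with the clock at $1$ is $\frac12+\eta u$.

A *gadget* is a set of locations, possibly including $\star$, that is left almost surely under every scheduler. It is left by a timeout to $\top$, to $\bot$, or to one of its *exits*. Once payoffs in $[0,1]$ are prescribed for the exits, the locations of the gadget have values. By Lemma 2, these satisfy $\Phi(y)=y$ inside the gadget. A gadget carries what its entry location carries.

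Waiting for a timeout introduces factors $e^{-1}$. Our first gadget cancels them, using rejection in the manner of von Neumann.

**Lemma 3.** *There is an acyclic gadget without choices that takes one exit, heads, with probability $e/3$, and another exit, tails, otherwise.*

*Proof.* Take a chain $l_1\to l_2\to l_3\to l_4\to l_5$ with rates $2,2,1,1$. After time $s$, the probabilities of $l_3$ and $l_4$ are

$$4\big(e^{-s}-(1+s)e^{-2s}\big)\quad\text{and}\quad 4\big((s-2)e^{-s}+(s+2)e^{-2s}\big).$$

At $s=1$ they are $4e^{-2}(e-2)$ and $4e^{-2}(3-e)$. On timeout, send $l_3$ to heads, $l_4$ to tails, and the other locations back to $l_1$. Heads then has probability $e-2$. Enter the gadget through a switch that leads to heads with probability $\frac23$ and to $l_1$ otherwise. ∎

We call this gadget, with tails directed to $\star$, a *coin*. It multiplies the number carried by heads by $e/3$.

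Next, we embed linear systems by doubling their coordinates, an idea also used in [10]. Let $\|A\|$ be the largest absolute row sum of $A$.

**Lemma 4.** *Let $A$ be a rational matrix, let $\Lambda\ge\|A\|$ be an integer, and let $\dot w=Aw$. There are locations $m^+,m^-$ for each coordinate $m$ with the following property. If the timeout of each $m^\pm$ has expected payoff $\frac12\pm\eta w_m(0)$, then*

$$f(m^\pm,t)=\tfrac12\pm\eta e^{-\Lambda t}w_m(t).$$

*If $A$ is triangular, the construction is acyclic.*

*Proof.* For $j\ne m$, give $m^\pm$ a transition of rate $|A_{mj}|$, to $j^\pm$ if $A_{mj}>0$ and to $j^\mp$ if $A_{mj}<0$. Add a transition to $\star$ of rate $\Lambda-A_{mm}-\sum_{j\ne m}|A_{mj}|\ge0$. The displayed functions satisfy (1). ∎

**Lemma 5.** *Given $c\in\mathcal K$, we can construct, for every rational $\eta$ below a computable positive bound, a gadget without exits or choices that carries $c$. It is acyclic in the exponential case.*

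*Proof.* A switch takes averages, so it suffices to treat $c=\rho e^q\cos q'$ and $c=\rho e^q\sin q'$ for rational $\rho$. Apply Lemma 4 with

$$A=\begin{pmatrix}q&-q'\\q'&q\end{pmatrix},\qquad w(0)=(3^\Lambda\rho,0).$$

Let the timeout of $m^\pm$ lead to $\top$ with probability $\frac12\pm\eta w_m(0)$, and to $\bot$ otherwise. Then $1^+$ or $2^+$ carries $(3/e)^\Lambda c$. Put $\Lambda$ coins in front of this location. If $q'=0$, then $A$ is diagonal. ∎

The last gadget is the only one with a choice. We write $x_+=\max\{x,0\}$.

**Lemma 6.** *Let $U$ be a finite list of reals that is closed under negation and whose members are carried by exits. Let $\dot w=Aw$, where $A$ is rational and $\|A\|\le1$. Suppose that each $w_m(0)$ is given as a rational combination of $U$ whose coefficients have absolute sum at most $1$. Then we can construct a gadget that carries*

$$\tfrac13\int_0^1 w_1(t)_+\,dt .$$

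*It has one location with two actions, where the optimal action depends only on the sign of $w_1(t)$. It is acyclic if $A$ is triangular.*

*Proof.* Apply Lemma 4 with $\Lambda=1$. For each summand $\beta u$ of $w_m(0)$, the timeout of $m^\pm$ leads with probability $|\beta|$ to the exit that carries $\pm\operatorname{sgn}(\beta)u$. The remaining probability goes to $\star$.

Add a location whose timeout leads to $\star$. Give it two actions of rate $1$, one leading to $\star$ and the other to $1^+$. Its value $\frac12+\eta x(t)$ satisfies

$$x(0)=0,\qquad \dot x=e^{-t}w_1(t)_+-x.$$

Hence $x(1)=e^{-1}\int_0^1w_1(t)_+\,dt$. Put one coin in front of this location. ∎

## 4 Solving Equations by Optimal Control

In this section, we prove the following theorem.

**Theorem 1.** *Given a regular point $\xi$ and a term $g$, we can compute a periodic stopping CTMDP, two of its locations $l^+$ and $l^-$, and rationals $\rho>0$ and $p_1$, such that*

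$$V(l^\pm)=\tfrac12\pm\rho\,\big(g(\xi)-p_1\big).$$

*The CTMDP has at most two actions per location. It has an optimal scheduler with at most one switching point per location, the same in every round. In the exponential case, the CTMDP is acyclic.*

We fix $\xi$ and $g$. Let $\delta>0$ be a small rational and $\varepsilon=\delta^2$. All $O$-estimates refer to $\delta\to0$. Their constants can be computed from $\xi$ and $g$.

We first rewrite the equations so that they depend only weakly on their unknowns.

**Lemma 7.** *There is a number $d$ such that, for all small $\delta$, we can compute a vector $a\in[\frac14,\frac34]^d$, a rational $p_1$ with $g(\xi)=p_1+\varepsilon a_1$, and identities*

$$a_i=r_i+\delta\Big(b_{i0}+\sum_{j=1}^dH_{ij}(a_j)\Big),\qquad i=1,\dots,d,\tag{2}$$

*with the following properties.*

1. *The $r_i$ are rational and $O(1)$. The $b_{i0}$ lie in $\mathcal K$ and are $O(\delta)$.*
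2. *Each $H_{ij}(t)$ is a rational combination of $1,t,t^2,e^{\varepsilon t},\cos\varepsilon t,\sin\varepsilon t$. The last two do not occur in the exponential case.*
3. *$H_{ij}(0)=0$, and every fixed derivative of $H_{ij}$ is $O(\delta)$ on $[0,1]$.*

*Proof.* Extend the equations of $\xi$ by a variable $x_1$ with $x_1=g$. Introduce a variable for every subterm, with the equation that defines it from its immediate subterms.

Next, give each equation $u=\varphi(v)$ with $\varphi\in\{\exp,\sin,\cos\}$ its own real parameter $\theta$. Add an *offset variable* $o$ with $v-o=\theta$. Expand $\varphi(\theta+o)$ by the addition formula, with new variables for the transcendental functions of $\theta$ and of $o$ that occur. Finally, remove every product $uv$ by a new variable $s=u+v$ and the identity $2uv=s^2-u^2-v^2$.

The result is a square system

$$F(x)=b(\theta),\qquad F_i(x)=\sum_{j=1}^dF_{ij}(x_j),$$

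in which $F$ does not depend on the parameter vector $\theta$. Each $F_{ij}(x_j)$ is a rational combination of $x_j$, $x_j^2$ and, for offset variables only, $e^{x_j},\sin x_j,\cos x_j$. For rational $\theta$, the entries of $b(\theta)$ lie in $\mathcal K$.

Every new variable is defined explicitly from earlier ones, and substituting these definitions returns the original equations. Hence $\xi$ extends to a solution $\alpha(\theta)$, which is smooth in $\theta$ and has first coordinate $g(\xi)$. The Jacobian of $F$ at $\alpha(\theta)$ is nonsingular, because eliminating the new variables leaves the Jacobian at $\xi$.

Let $\theta^*$ be the parameter vector that makes all offsets zero, and let $J$ be the Jacobian at $\alpha(\theta^*)$. We make three rational choices:

- a vector $\theta$ for which all offsets lie in $[\varepsilon/4,3\varepsilon/4]$,
- a vector $p$ with $\alpha(\theta)-p\in[\varepsilon/4,3\varepsilon/4]^d$ and with $p_j=0$ for the offset variables, and
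- a matrix $C=J^{-1}+O(\varepsilon)$.

Then $p=\alpha(\theta^*)+O(\varepsilon)$. Put $a=(\alpha(\theta)-p)/\varepsilon$.

The point $\alpha(\theta)$ is fixed by the Newton map $N(x)=x-C(F(x)-b(\theta))$. Each coordinate $N_i$ is a constant plus a sum of univariate functions $N_{ij}(x_j)$. Therefore $a_i=c_i+\sum_jG_{ij}(a_j)$, where

$$c_i=\frac{N_i(p)-p_i}{\varepsilon}\in\mathcal K,\qquad G_{ij}(t)=\frac{N_{ij}(p_j+\varepsilon t)-N_{ij}(p_j)}{\varepsilon}.$$

As $p_j=0$ for the offset variables, $G_{ij}$ is a rational combination of the functions in (2) of the statement. For $m\ge1$, we have

$$G_{ij}^{(m)}(t)=\varepsilon^{m-1}N_{ij}^{(m)}(p_j+\varepsilon t)=O(\varepsilon)$$

on $[0,1]$. For $m=1$, this uses the choice of $C$. In particular, $c_i=a_i+O(\varepsilon)$ is bounded.

Choose a rational $r_i$ within $\varepsilon$ of $c_i$, and put $b_{i0}=(c_i-r_i)/\delta$ and $H_{ij}=G_{ij}/\delta$. ∎

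We now make the equations convex. Put $b_{ij}=H_{ij}(a_j)$ for $j\ge1$, so that all $b_{ij}$ are $O(\delta)$. Let $U$ be the list

$$\pm1,\quad\pm a_i,\quad\pm a_i^2,\quad\pm b_{ij},\quad\pm b_{ij}^2\qquad(1\le i\le d,\ 0\le j\le d).$$

A *form* is a rational linear combination of $U$. Its *norm* is the absolute sum of its coefficients. For a function $k$ on $[0,1]$ and a number $\ell$, write

$$\langle k,\ell\rangle=\int_0^1k(t)\,(\ell-t)_+\,dt.$$

Let $\Sigma$ be the set of sums of two elements of $\{0,1,\mathrm i,-\mathrm i\}$. In the exponential case, let $\Sigma=\{0,1,2\}$.

**Lemma 8.** *There is a number $M\ge1$, independent of $\delta$, such that for small $\delta$ every $u\in U$ can be written as*

$$u=c_u+\lambda_u+\sum_m\langle k_{um},\ell_{um}\rangle,\tag{3}$$

*with at most $M$ summands in the sum, and with the following properties.*

1. *$c_u\in\mathcal K$, and $\lambda_u$ is a form of norm $O(\delta)$.*
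2. *Each $\ell_{um}$ is a form of norm $O(1)$ whose value lies in $(0,1)$.*
3. *Each $k_{um}$ is positive on $[0,1]$ and is a linear combination of the functions $t^je^{\mu\varepsilon t}$ with $j\le2$ and $\mu\in\Sigma$. Its value and every fixed derivative at $0$ are rational and $O(\delta)$.*

*Proof.* The numbers $\pm1$, $\pm b_{i0}$ and $\pm b_{i0}^2$ lie in $\mathcal K$ and need only the term $c_u$.

For $j\ge1$, the numbers $\pm b_{ij}$ and $\pm b_{ij}^2$ are $\Psi(a_j)$ with $\Psi=\pm H_{ij}$ or $\Psi=\pm H_{ij}^2$. Choose a rational $K=O(\delta)$ with $K>\max_{[0,1]}|\Psi''|$. Taylor's formula and $\langle K,a_j\rangle=Ka_j^2/2$ give

$$\Psi(a_j)=\Psi'(0)\,a_j-\tfrac K2\,a_j^2+\langle\Psi''+K,\ a_j\rangle.$$

This has the required shape, because $a_j^2$ is a member of $U$.

For the remaining members, put $S=\sum_{j=0}^db_{ij}$. By (2),

$$
\begin{aligned}
\pm a_i&=\pm r_i\pm\delta S,\\
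a_i^2&=r_i^2+2r_i\delta S+\delta^2S^2,\\
-a_i^2&=-r_i^2-2r_i\delta S-(d+1)\delta^2\sum_jb_{ij}^2+\delta^2\sum_{j<j'}(b_{ij}-b_{ij'})^2 .
\end{aligned}
$$

Every summand that is neither a constant nor a form is $\delta^2\ell^2$, with positive sign, for a form $\ell$ of norm $O(1)$ and value $O(\delta)$. Once $|\ell|<\frac12$, we have

$$\delta^2\ell^2=\langle2\delta^2,\ \ell+\tfrac12\rangle-\delta^2\ell-\tfrac14\delta^2.\qquad∎$$

*Proof of Theorem 1.* We create a switch $[u]$ for every $u\in U$, which is meant to carry $u$. These switches are the exits of our gadgets.

*The integrals.* For a summand $\langle k,\ell\rangle$ of (3), put $h(t)=12M\,k(t)(\ell-t)$. As $k$ is positive, $h$ changes sign only at $t=\ell$, and

$$\tfrac13\int_0^1h(t)_+\,dt=4M\langle k,\ell\rangle.$$

The function $h$ solves the linear differential equation with characteristic polynomial

$$\chi(s)=\prod_{\mu\in\Sigma}(s-\mu\varepsilon)^4.$$

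The degree $\nu$ of $\chi$ is fixed, and its non-leading coefficients are rational and $O(\varepsilon)$. Put $w_m=2^{m-1}h^{(m-1)}$ for $m=1,\dots,\nu$. Then $\dot w=Aw$ for a rational matrix $A$ whose last row is $O(\varepsilon)$ and whose other rows have a single non-zero entry $\frac12$.

In the exponential case, we instead list the roots of $\chi$ as $\mu_1\varepsilon,\dots,\mu_\nu\varepsilon$ and put

$$w_1=h,\qquad w_{m+1}=2(\dot w_m-\mu_m\varepsilon w_m).$$

Then $w_{\nu+1}=0$, and $A$ is triangular.

In both cases, $\|A\|\le1$ for small $\delta$. Each $w_m(0)$ is a rational combination of $\ell$ and $1$ with coefficients $O(\delta)$, and hence a form of norm $O(\delta)$.

Fix $\delta$ so small that Lemmas 7 and 8 apply, that $\|A\|\le1$, that these forms have norm at most $1$, and that every $\lambda_u$ has norm at most $\frac14$. Lemma 6 then provides a gadget that carries $4M\langle k,\ell\rangle$, provided that each exit $[v]$ carries $v$.

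*The switches.* Now fix a rational $\eta>0$ so small that $\eta|u|\le\frac12$ for all $u\in U$ and that Lemma 5 applies to all numbers $2c_u$. The timeout of $[u]$ leads

- with probability $\frac12$ to a gadget without exits that carries $2c_u$,
- with probability $|\beta|$ to $[\operatorname{sgn}(\beta)v]$, for each summand $\beta v$ of $\lambda_u$,
- with probability $\frac1{4M}$ to the gadget for $\langle k_{um},\ell_{um}\rangle$, for each $m$, and
- with the remaining probability to $\star$.

*The value.* Every gadget is left almost surely, and every visit to a switch $[u]$ leads with probability $\frac12$ into a gadget without exits. The CTMDP is therefore stopping.

Assign $\frac12+\eta u$ to $[u]$, assign $1$ to $\top$ and $0$ to $\bot$, and give the gadget locations the resulting values. This vector satisfies $\Phi(y)=y$ inside the gadgets by construction, and at the switches $[u]$ by (3). By Lemma 2, it is $V$.

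The theorem follows with $l^\pm=[\pm a_1]$ and $\rho=\eta/\varepsilon$. In the gadget for $\langle k,\ell\rangle$, the optimal scheduler switches exactly when the clock shows $\ell$. In the exponential case, all gadgets are acyclic and are connected by timeouts only. ∎

## 5 Continuous-Time Markov Games

For the upper bound, we admit both players and resetting transitions, and we do not assume that the game is stopping. Optimality of a strategy is a statement about all points in time. We replace it by finitely many tests on derivatives, so that no universal quantifier is needed.

**Theorem 2.** *Given a one-clock CTMG, we can enumerate bounded systems, in the variables $y$ and auxiliary variables, with the following property. A vector $y\in[0,1]^L$ extends to a solution of one of the systems if, and only if, $y_\top=1$ and $\Phi(y)=y$. If the game is acyclic, the systems contain neither sin nor cos.*

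*Proof.* A system is specified by a finite sequence of *pieces* $i=1,\dots,N$. Each piece has a positional choice $D_i$, a direction $\sigma_i=\pm1$, and an order $q\in\mathbb N\cup\{\infty\}$ for each advantage row of $D_i$.

The auxiliary variables are lengths $\tau_i\in[0,1]$ and states $z^0,\dots,z^N\in[0,1]^{2n}$. We require

$$y_\top=1,\qquad z^0=(\mathbf Py,y),\qquad z^N=(y,y),\qquad\sum_i\tau_i=1,\qquad z^i=e^{\tau_iA_{D_i}}z^{i-1}.$$

For piece $i$, put $B=\sigma_iA_{D_i}$. Let $z=z^{i-1}$ if $\sigma_i=1$, and $z=z^i$ otherwise. For an advantage row $c$ of finite order $q$, we require

$$cB^mz=0\quad(0\le m<q),\qquad cB^qz\ \ge\ \tau_i\,\|cB^{q+1}\|_1.\tag{4}$$

For order $\infty$, we require $cB^mz=0$ for all $m<2n$.

These are bounded systems. The entries of $e^{\tau A_D}$ are computable combinations of $\tau^je^{\mu\tau}\cos\omega\tau$ and $\tau^je^{\mu\tau}\sin\omega\tau$, where $\mu$, $\omega$ and the coefficients are real algebraic. Each algebraic number can be defined by a further variable, a polynomial equation and an isolating interval. In an acyclic game, $A_D$ is triangular after reordering, so no trigonometric functions occur.

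*Soundness.* Take a solution, and consider $h(s)=ce^{sB}z$ for $0\le s\le\tau_i$. The vector $e^{sB}z$ arises from $z^{i-1}$ by a stochastic matrix and so lies in $[0,1]^{2n}$. Thus $|h^{(q+1)}|\le\|cB^{q+1}\|_1$, and Taylor's theorem with (4) gives $h\ge0$. For order $\infty$, the Cayley–Hamilton theorem gives $h=0$.

Hence $D_i$ attains the optimum in (1) throughout piece $i$. The concatenation of the pieces is the solution of (1), and $\Phi(y)=y$.

*Completeness.* Let $\Phi(y)=y$ with $y_\top=1$, and let $z(t)$ be the solution of (1). For each $t$ and each direction, take a locally optimal choice from Lemma 1. Let the order of $c$ be the index of the first non-zero term of $cB^mz(t)$, or $\infty$ if there is none.

There is $\gamma(t)>0$ such that the tests hold in both directions for all lengths up to $\gamma(t)$, and such that $z$ follows the chosen linear flows for that long. By Cousin's lemma, a form of compactness, $[0,1]$ has a finite partition into intervals each of which contains a point $t$ and has length at most $\gamma(t)$. Splitting every interval at its point $t$ gives the required pieces. ∎

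## 6 Tarski's Exponential Function Problem

Theorem 1 evaluates terms at regular points. The following variant of Wilkie's desingularisation theorem [14] shows that these points suffice. We prove it in Appendix B.

**Lemma 9.** *Let $g$ and $h$ be terms in $m$ variables. If $h$ attains a minimum on $\{x\in\mathbb R^m\mid g(x)=0\}$, then it attains it at a regular point. In the exponential case, the equations of this point contain neither sin nor cos.*

With $h=0$, every solvable equation has a solution at a regular point.

We use two published results.

- **Macintyre and Wilkie [9].** The theory of $\mathbb R_{\exp}$ is axiomatised by a recursive set of sentences together with its true existential sentences. This result is unconditional.
- **Richardson [13].** Assume Schanuel's conjecture. Consider a given nonsingular complex solution of a square system of rational polynomial equations and equations $x_j=e^{x_i}$. Then it is decidable whether a given rational polynomial vanishes at this solution.

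**Theorem 3.**

1. *The threshold problem for one-clock CTMGs is Turing equivalent to bounded solvability.*
2. *The threshold problem for acyclic one-clock CTMGs is Turing equivalent to the first-order theory of $\mathbb R_{\exp}$.*

*Both statements remain true for periodic stopping CTMDPs with at most two actions per location.*

*Proof.* For the upper bounds, we run two searches in parallel. The first approximates the vectors $\Phi^k(\mathbf 1_\top)$ with increasing $k$ and increasing precision, which is possible because (1) is Lipschitz. By Lemma 2, it confirms $V(l_0)>r$ whenever this is true.

The second search adds $y_{l_0}\le r$ to each system from Theorem 2 and asks the oracle whether the result is solvable. As $V$ is the least fixed point, this search succeeds exactly if $V(l_0)\le r$. For acyclic games, the queries are sentences about $\mathbb R_{\exp}$.

For the lower bounds, Theorem 1 lets us decide whether $g(\xi)=0$ at a regular point $\xi$, because

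$$g(\xi)>0\iff V(l^+)>\tfrac12-\rho p_1,\qquad g(\xi)<0\iff V(l^-)>\tfrac12+\rho p_1 .$$

We enumerate the regular points and apply this test. By Lemma 9, this semi-decides whether an equation $g=0$ has a real solution.

A bounded system, including its box, becomes a single equation through squared slack variables and a sum of squares. Its solvability is thus semi-decidable with the oracle. Its unsolvability is semi-decidable by interval arithmetic, since the box is compact and the constraints are closed. This proves (1).

An existential sentence about $\mathbb R_{\exp}$ is effectively equivalent to the solvability of one equation without sin and cos. Here $x>0$ is expressed by $\exists u\,(xu^2=1)$, disjunctions by products, and conjunctions by sums of squares. The true existential sentences can therefore be enumerated with queries about acyclic CTMDPs only.

By [9], the whole theory can then be enumerated with this oracle. As the theory is complete, it is decidable with the oracle. This proves (2). ∎

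**Corollary 1.** *Under Schanuel's conjecture, the threshold problem for one-clock CTMGs is decidable.*

*Proof.* By the preceding proof, it suffices to decide $g(\xi)=0$ at regular points. Add a variable for $\mathrm i$ with the equation $x^2+1=0$, express sin and cos by complex exponentials, and introduce variables for subterms. These steps preserve nonsingularity, so Richardson's theorem applies. ∎

This argument does not need the trigonometric extension of the Macintyre–Wilkie theorem. The authors of [10] use that extension and point out that no complete proof of it had been published.

We can also say which numbers occur as values.

**Corollary 2.** *Every value of a one-clock CTMG is a coordinate of a regular point. Conversely, every such coordinate is, up to an invertible rational affine map, a value of a periodic stopping CTMDP. The same holds for acyclic models and regular points defined without sin and cos.*

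*Proof.* Take a system from Theorem 2 that is solved by $V$, and write it as one equation. On its solutions, $y_l$ has the minimum $V(l)$, so Lemma 9 applies. The converse is Theorem 1. ∎

## 7 Variances

*Timed Automata as Specifications.* Let a deterministic one-clock timed automaton read the labelled transitions of an ordinary CTMDP, together with their times. We ask whether the supremum, over late schedulers, of the probability of reaching an accepting state exceeds $r$. This problem is also Turing equivalent to bounded solvability.

In one direction, scale time so that the constants of the automaton are integers. Form the product, and record the integer part of the clock, capped at the largest constant, in the location. Timeouts increment this component, and resets of the automaton become $\mathbf R^\circ$-transitions. The product is a one-clock CTMDP.

In the other direction, uniformise the CTMDP of Theorem 1 with a rational rate $\lambda$. Let $N$ be a common denominator of its transition and timeout probabilities. Take a CTMDP with one location and two actions that, under action $a$, emits each label $(a,1),\dots,(a,N)$ at rate $\lambda/N$. The automaton stores the simulated location. While its clock is below $1$, it uses the labels to sample uniformised transitions. At the first event after that, it samples the timeout and resets its clock. The extra waiting time does not affect the probability of eventually reaching $\top$.

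*No Choices.* With one action per location, the threshold problem is decidable unconditionally. After removing the locations that cannot reach $\top$, the value solves a nonsingular linear system whose entries are algebraic combinations of exponentials of algebraic numbers. As in [2], the Lindemann–Weierstrass theorem decides whether it equals $r$. If it does not, approximation decides the comparison.

*A Single Deadline.* Time-bounded reachability is the special case where $\mathbf R^\circ=0$ and every timeout outside $\top$ leads to $\bot$. Theorem 2 and Corollary 1 apply to it. Our lower bounds do not. Within one round, each switching point is determined by those closer to the deadline, whereas our construction uses restarts to make the switching points depend on each other.

# Appendix

## A Optimal Play in Rounds

*Proof of Lemma 1.* We use Miller's lexicographic selection [11]. Put $z_0=z$ and $\mathit{Act}_0(l)=\mathit{Act}(l)$. Let $\mathit{Act}_{q+1}(l)$ consist of the actions in $\mathit{Act}_q(l)$ that optimise $A_{l,a}z_q$. Let $z_{q+1}$ be $\sigma$ times the vector of these optimal values, with zeros in the $y$-coordinates.

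Choose $D(l)\in\bigcap_q\mathit{Act}_q(l)$. Then $z_q=(\sigma A_D)^qz$. For the advantage row $c$ of an action, $cz_q$ is zero until the action is discarded, and positive at that step. So $D$ is locally optimal.

The numbers $cz_q$ are the derivatives at $0$ of the analytic function $s\mapsto ce^{\sigma sA_D}z$. This function is thus non-negative for small $s\ge0$. By uniqueness, the solution of (1) through $z$ follows $D$ on that side, and $D$ attains the optimum there. As in [12], compactness of $[0,1]$ now yields finitely many switching points.

Consider the process that equals $f$ at the current location and clock value during the round, and equals the payoff afterwards. If the safety player follows the minimising actions, Dynkin's formula and (1) show that it is a supermartingale against every opposing strategy. If the reachability player follows the maximising actions, it is a submartingale. Hence $\Phi(y)$ is the value of the round, and these strategies are optimal. ∎

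*Proof of Lemma 2.* As the value of a round, $\Phi$ is monotone and non-expansive in the maximum norm. Since $\top$ is absorbing, the vectors $\Phi^k(\mathbf 1_\top)$ increase to the least fixed point $y^*$ with $y^*_\top=1$.

Let $X_k$ be the location after $k$ rounds. The reachability player can play the first $k$ rounds optimally for the payoffs $\Phi^{k-1}(\mathbf 1_\top),\dots,\mathbf 1_\top$. This ensures $X_k=\top$ with probability at least $\Phi^k(\mathbf 1_\top)$. The safety player can play every round optimally for $y^*$, which makes $y^*(X_k)$ a supermartingale. Thus $V=y^*$.

Now let the game be stopping, and let $y$ be a fixed point with $y_\top=1$ and $y_\bot=0$. Then $y(X_k)$ converges almost surely to the indicator of reaching $\top$. By playing every round optimally for $y$, the reachability player makes $y(X_k)$ a submartingale, and the safety player makes it a supermartingale. Hence $y=V$, and these strategies are optimal. ∎

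## B Regular Points

*Proof of Lemma 9.* Terms define analytic functions and are closed under partial derivatives. The same holds in the exponential case.

Let $Y$ be the non-empty closed set of minimisers of $h$ on $\{g=0\}$. Choose terms $f_1,\dots,f_k$ that vanish with independent gradients at some point of $Y$, with $k$ as large as possible. We show that $k=m$.

Let $\Delta$ be the sum of the squares of the $k\times k$ minors of their Jacobian, with $\Delta=1$ if $k=0$. Then

$$W=\{f_1=\dots=f_k=0,\ \Delta>0\}$$

is an analytic manifold of dimension $m-k$, and $Z=W\cap Y$ is non-empty.

Fix $\xi\in Z$. By Cramer's rule, there are vector fields with term coefficients that are tangent to $W$ and span its tangent spaces near $\xi$. If a term $u$ vanishes at $\xi$, the maximality of $k$ forces its derivatives along these fields to vanish at $\xi$. These derivatives are terms again. So all iterated derivatives vanish, and analyticity gives:

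(a) *A term that vanishes at $\xi$ vanishes on $W$ near $\xi$.*

Applying (a) to the numerators of the derivatives gives:

(b) *If the quotient of a term by a positive term has a local extremum on $W$ at $\xi$, then it is constant on $W$ near $\xi$.*

By (a), $g$ vanishes on $W$ near $\xi$. So $h$ has a local minimum on $W$ at $\xi$, and it is locally constant by (b). Hence $Z$ is open in $W$.

On the closed set $Y\cap\{f_1=\dots=f_k=0\}$, the function

$$\frac{\Delta(x)}{(1+\Delta(x))(1+|x|^2)}$$

is positive exactly on $Z$ and tends to $0$ at infinity. Its maximisers therefore form a non-empty compact set $Z_0\subseteq Z$, which is open in $W$ by (b).

For $j=1,\dots,m$, let $Z_j$ be the set of maximisers of $x_j$ on $Z_{j-1}$. Each $Z_j$ is non-empty and compact, and it is open in $W$ by (b). The set $Z_m$ is a single point. Thus $W$ has dimension $0$, and $k=m$. ∎
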